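# Smoothing Only the First DC Component: Exact Criteria and Consequences for Clustering with the $L_1$-norm

Claude

*Autonomous unpublished manuscript*

A difference $f=g-h$ of finite convex functions on $\mathbb R^N$ is partially smoothed when $g$ is replaced by continuously differentiable approximations and $h$ is kept. It is proved that a partial smoothing consistent with the Clarke subdifferential exists if and only if every set $\partial f(x)$ contains a translate of $-\partial h(x)$. For the $L_1$ cluster function with at least two attributes and two clusters, this fails for every data set and every DC decomposition. Nevertheless, for all $g$ and $h$ there are convex approximations of $g$ under which stationary points accumulate only at Clarke stationary points of $f$. At the same time, limits of local minimizers can be confined to a given closed set exactly when this set meets every bounded component of every strict level set of $f$. For the cluster functions, a finite set of local minimizers is enough. These are existence results, and no efficient construction is claimed.

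***Keywords**: DC optimization, Partial smoothing, Gradient consistency, Continuous selections, Cluster analysis.*

## 1. Introduction

Many objective functions in data analysis are differences of convex (DC) functions, $f=g-h$. When both components are nonsmooth, the difference of their subgradients need not be a subgradient of $f$. Bagirov and Taheri [2] met this difficulty in clustering with the $L_1$-norm. They restored an exact calculus by applying hyperbolic smoothing to $g$ and leaving $h$ unchanged. The same device, with another smoothing, is used in multifacility location [10].

Smoothing of the whole function is well understood. Mollification is gradient consistent, meaning that limits of gradients are Clarke subgradients [14, Theorem 9.67], and other consistent schemes are given in [5, 7]. Replacing both components by their Moreau envelopes leads to critical points, at which $\partial g(x)\cap\partial h(x)\ne\emptyset$ [17]. Such points need not be Clarke stationary. For piecewise affine components, the equality $\partial f=\partial g-\partial h$ is characterized in [18]. When $h$ is a finite maximum of smooth convex functions, the methods of [9, 12] reach directional stationary points by modifying the DC iteration.

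These results do not tell which properties of $f$ can be retained if *only* $g$ may be changed. Here, we answer this question for subgradients, stationary points and local minimizers. For arbitrary finite convex $g$ and $h$ we obtain:

(i) a theorem on smooth convex approximations of $g$ whose gradients lie in prescribed open convex sets (Proposition 3);

(ii) a necessary and sufficient condition for the existence of a consistent partial smoothing (Proposition 4);

(iii) a partial smoothing whose stationary points accumulate only at stationary points of $f$, and a description of all closed sets to which the limits of its local minimizers can be confined (Proposition 9).

For $L_1$ clustering with at least two attributes and two clusters, the condition in (ii) always fails (Proposition 6). Thus the consistency asserted in [2, Propositions 4 and 8] does not hold, and no other smoothing of the first component or other DC decomposition restores it. By (iii), the intended conclusion about stationary points is still attainable. For the cluster functions we also obtain convergence of inf-stationary points of the smoothed functions to inf-stationary points (Corollary 2). Reaching such points is the goal proposed at the end of [2].

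Section 2 gives definitions and a counterexample. Section 3 proves (i). Subgradients are studied in Section 4, stationary points and local minimizers in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $B_\varepsilon(x)$ for an open ball, and $f'(x,u)$ for a directional derivative. Convex functions are finite on the whole space. The Clarke subdifferential $\partial f$ of a locally Lipschitz function is upper semicontinuous, with nonempty compact convex values [8]. For convex $g,h$ and $G\in C^1$,

$$\partial(g-h)(x)\subseteq\partial g(x)-\partial h(x),\qquad \partial(G-h)(x)=\nabla G(x)-\partial h(x).\tag{1}$$

The function $s_f(x)=\min\{\|\xi\|:\xi\in\partial f(x)\}$ is lower semicontinuous. A point $x$ is *stationary* if $s_f(x)=0$. It is *inf-stationary* for $g-h$ if $\partial h(x)\subseteq\partial g(x)$. Local minimizers have both properties.

## 2. Partial Smoothing and the Clustering Problems

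A *partial smoothing* of $f=g-h$ is a sequence $F_j=G_j-h$, where $G_j\in C^1$ and $G_j\to g$ uniformly on bounded sets. It is *consistent* if for every $x$ and $\varepsilon>0$ there are $\delta>0$ and $j_0$ such that

$$\partial F_j(y)\subseteq\partial f(x)+B_\varepsilon(0)\qquad\text{for all } y\in B_\delta(x),\ j\ge j_0.\tag{2}$$

This is the property stated in [2, Corollaries 4 and 6].

### 2.1. The Cluster Functions

Let $A\subset\mathbb R^n$ consist of $m\ge1$ points, and let $d_1$ be the $L_1$ distance. The $k$-th cluster function and its components in [2] are

$$f_k(x)=\frac1m\sum_{a\in A}\min_{1\le l\le k}d_1(x^l,a),\qquad g_k(x)=\frac1m\sum_{a\in A}\sum_{l=1}^k d_1(x^l,a),\qquad h_k=g_k-f_k,$$

where $x=(x^1,\dots,x^k)\in\mathbb R^{nk}$. Given the distances $r^a\ge0$ from the data points to previously computed centers, the auxiliary cluster function and its components are

$$\bar f_k(y)=\frac1m\sum_{a\in A}\min\{r^a,d_1(y,a)\},\qquad \bar g_k(y)=\frac1m\sum_{a\in A}\big(r^a+d_1(y,a)\big),\qquad \bar h_k=\bar g_k-\bar f_k.$$

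All four components are convex and piecewise affine.

### 2.2. Failure of Separable Smoothing

The hyperbolic smoothing replaces each $|t|$ in the first component by $(t^2+\tau^2)^{1/2}$. The result is *separable*, that is, a sum of functions of single coordinates. Four data points are enough to defeat every separable smoothing.

**Proposition 1.** Let $A=\{(1,-10),(-1,10),(0,-1),(0,1)\}$. For every partial smoothing $F_j=G_j-h_2$ with separable $G_j$, some local minimizers of the $F_j$ accumulate at a point which is not stationary for $f_2$.

**Proof.** Write $x=(t_1,t_2,t_3,t_4)$ and let $\bar x=(0,-10,0,1)$. On the box $\|x-\bar x\|_\infty\le1/2$, the first center attracts $(1,-10)$ and the second attracts the other points. Hence

$$4f_2(x)=13-t_1+|t_2+10|+(t_3+2|t_3|)+|t_4-1|,\tag{3}$$

and $\bar x$ is not stationary. On this box $4F_j$ is separable and, up to constants, its terms converge uniformly to those of (3). The minimizers of its last three terms therefore converge to the last three coordinates of $\bar x$.

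The first term is $\gamma_j(t_1)-t_1-2|t_1|$, where $\gamma_j$ is the first term of $4G_j$. Suppose that $\gamma_j'(0)\ge0$ for infinitely many $j$. For these $j$, the minimizers of the first term on $[-1/2,0]$ tend to $0$. They differ from $0$, because the left derivative there is $\gamma_j'(0)+1>0$. We obtain local minimizers of $F_j$ converging to $\bar x$.

In the remaining case, the symmetry $A=-A$ gives the same conclusion at $-\bar x$. ■

For the hyperbolic smoothing, $\gamma_j'(0)=0$. Fixing $x^2=(0,1)$, which minimizes $f_1$, gives the same example for $\bar f_2$. The level sets at the value $f_2(\bar x)=13/4$ are bounded, since this value is below $\min f_1=6$.

This disproves [2, Propositions 4 and 8], on which the convergence proofs of [2, Propositions 9 and 10] rest. The faulty step is inequality (23) of [2], which does not hold near a kink of the second component.

## 3. Smoothing of Convex Functions with Prescribed Gradients

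Fix a convex function $g$, a nonempty compact set $X\subset\mathbb R^N$ and $\varepsilon>0$. Let $\mathcal G$ be the set of strongly convex $C^\infty$ functions $G$ such that

$$G\ge g\ \text{ on }\mathbb R^N,\qquad G\le g+\varepsilon\ \text{ on }X+B_2(0).$$

The set $\mathcal G$ is convex. The gradients of its members are uniformly bounded on $X$, because $\langle\nabla G(x),u\rangle\le g(x+u)-g(x)+\varepsilon$ for $\|u\|=1$.

First, we prescribe gradients on a compact subset. The maximum of tangent planes used below is a standard tool in convex extension problems [1].

**Proposition 2.** Let $C\subseteq X$ be nonempty and compact, and let $p:C\to\mathbb R^N$ be continuous with $p(x)\in\partial g(x)$. Then $p$ is a uniform limit on $C$ of gradients of functions from $\mathcal G$.

**Proof.** For $\eta>0$ and $x\in C$, define

$$\ell_x(y)=g(x)+\eta\|x\|^2+\langle p(x)+2\eta x,\,y-x\rangle .$$

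Then $\ell_x(y)\le g(y)+\eta\|y\|^2-\eta\|y-x\|^2$. The convex function $P=\max\{g,\ \eta+\max_{x\in C}\ell_x\}$ satisfies $g\le P\le g+\eta(1+\|\cdot\|^2)$. At $y\in C$, the only active function in this maximum is $\eta+\ell_y$. Since the family $\{\ell_x\}$ is compact, $\partial P(y)=\{p(y)+2\eta y\}$.

Let $P_\sigma$ be the convolution of $P$ with an even smooth probability density supported in $B_\sigma(0)$. It is convex, $P_\sigma\ge P$, and $P_\sigma\to P$ uniformly on bounded sets as $\sigma\downarrow0$. The vector $\nabla P_\sigma(y)$ is an average of subgradients of $P$ at points of $B_\sigma(y)$. By upper semicontinuity and compactness, it tends to $p(y)+2\eta y$ uniformly on $C$. It remains to take $G=P_\sigma+\eta\|\cdot\|^2$, with $\eta$ and then $\sigma$ sufficiently small. ■

**Proposition 3.** Let $U(x)\subseteq\mathbb R^N$, $x\in X$, be convex sets whose graph $\{(x,p):p\in U(x)\}$ is open in $X\times\mathbb R^N$. If

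$$U(x)\cap\partial g(x)\neq\emptyset\qquad\text{for all }x\in X,$$

then there exists $G\in\mathcal G$ with $\nabla G(x)\in U(x)$ for all $x\in X$.

**Proof.** Let $\mathcal U$ be the set of continuous selections of $U$. It is convex and open in $C(X,\mathbb R^N)$. It is nonempty, since locally constant selections can be combined by a partition of unity.

Assume that $\mathcal U$ contains no gradient of a function from $\mathcal G$. By the separation and Riesz theorems, there are a Borel probability measure $\nu$ on $X$, a Borel field $e$ of unit vectors and a number $\alpha$ such that the functional $\Lambda(v)=\int\langle v,e\rangle\,d\nu$ satisfies

$$\Lambda(\nabla G)\le\alpha\le\Lambda(v)\qquad\text{for all }G\in\mathcal G,\ v\in\mathcal U.\tag{4}$$

There are Borel maps $p_1,p_2,\dots$ whose values at each $x$ form a dense subset of $\partial g(x)$ [14, Theorem 14.5]. Let $p(x)$ be the first $p_i(x)$ lying in $U(x)$. Let $r(x)$ be the largest of the numbers $1,1/2,1/3,\dots$ for which

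$$q(x)=p(x)-r(x)e(x)\in U(x).$$

The maps $p$ and $q$ are bounded and Borel, and $\Lambda(q)<\Lambda(p)$.

Take $\theta\in(0,1)$. By Lusin's theorem, $p$ and $q$ are continuous on a compact set $C$ with $\nu(X\setminus C)<\theta$. Proposition 2, the uniform bound on gradients and (4) give $\Lambda(p)\le\alpha+K\theta$, with $K$ independent of $\theta$.

By Tietze's theorem, $q|_C$ has a continuous extension $w$, bounded independently of $\theta$. We have $w(x)\in U(x)$ on a neighborhood of $C$. Take a continuous $\chi:X\to[0,1]$ which equals $1$ on $C$ and vanishes outside this neighborhood. For a fixed $v_0\in\mathcal U$, the map $\chi w+(1-\chi)v_0$ belongs to $\mathcal U$ and equals $q$ on $C$. Hence $\Lambda(q)\ge\alpha-K'\theta$, with $K'$ independent of $\theta$.

Letting $\theta\downarrow0$, we get $\Lambda(p)\le\alpha\le\Lambda(q)$, a contradiction. ■

The closest earlier statement is a lemma of Ben-El-Mechaiekh and Kryszewski [4]. Under a similar intersection condition, it yields a continuous approximate selection of $U$ lying near the graph of $\partial g$. That selection need not be a gradient. Separation of gradients from an open convex set of vector fields goes back at least to Sullivan [16].

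## 4. Subgradients of Partial Smoothings

### 4.1. A Criterion for Consistency

**Proposition 4.** For convex $g,h$ and $f=g-h$, the following are equivalent:

(a) there is a consistent partial smoothing;

(b) there is a consistent partial smoothing with strongly convex $G_j\in C^\infty$;

(c) for every $x$ there is a vector $p$ such that

$$p-\partial h(x)\subseteq\partial f(x).\tag{5}$$

**Proof.** Clearly (b) implies (a). If (a) holds, then (1) and (2) with $y=x$ show that $\{\nabla G_j(x)\}$ is bounded and that each of its limit points satisfies (5).

Assume (c). By (1) and (5), $p-\partial h(x)\subseteq\partial g(x)-\partial h(x)$. Comparing support functions, we get $p\in\partial g(x)$. Define

$$D_j(x)=B_{1/j}(0)+\operatorname{conv}\bigcup_{y\in B_{1/j}(x)}\partial f(y),\qquad U_j(x)=\{v:\ v-\partial h(x)\subseteq D_j(x)\}.$$

The graph of $D_j$ is open, since each convex combination involves finitely many points of an open ball. As $\partial h$ is upper semicontinuous with compact values, the graph of $U_j$ is also open. The set $U_j(x)$ is convex and contains $p$.

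Apply Proposition 3 on $X=\{x:\|x\|\le j\}$ with $\varepsilon=1/j$. We obtain $G_j$ such that $\partial F_j(x)\subseteq D_j(x)$ on $X$. Now (2) follows from the upper semicontinuity of $\partial f$ and the convexity of its values. ■

Condition (c) is strictly weaker than the equality $\partial f=\partial g-\partial h$. For example, let $N=1$, and let the derivatives of $g$ and $h$ jump by $\alpha$ and $\beta$ at $x$. The equality requires $\alpha\beta=0$, whereas (5) is solvable exactly when $\alpha=0$ or $\alpha\ge2\beta$.

### 4.2. The Criterion for the Cluster Functions

Next, we describe a local form of $f$ which rules out (5) for all decompositions at once.

**Proposition 5.** Suppose that, for all small $w$,

$$f(x+w)=f(x)+\langle\xi,w\rangle+c\min\Big\{0,\ s(w)+\sum_{i=1}^l|t_i(w)|\Big\},\tag{6}$$

where $c>0$, $l\ge1$, and $s,t_1,\dots,t_l$ are linearly independent linear forms. Then (5) has no solution at $x$, for any DC decomposition $f=g-h$.

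**Proof.** Assume that $p$ satisfies (5). Consider the sublinear functions

$$H(w)=h'(x,w)+\langle\xi-p,w\rangle,\qquad S(w)=g'(x,w)-\langle p,w\rangle .$$

Restrict them to a plane on which $t_2=\dots=t_l=0$ and on which $s$ and $t=t_1$ are coordinates. By (6), $S=H+c\min\{0,s+|t|\}$.

The set $\partial f(x)-\xi$ is the convex hull of $0$ and the vectors representing the forms $c(s+\sum_i\pm t_i)$. Evaluating support functions in (5) at $-w$, we get $H\le c\max\{0,|t|-s\}$. It follows that $S\le0$ at $(1,1)$, $(1,-1)$ and $(-1,0)$. These vectors positively span the plane, so $S\le0$ on it. Sublinearity then gives $S=0$.

Hence $H=c\max\{0,-s-|t|\}$. This function vanishes at $(-1,\pm1)$ and equals $c$ at $(-1,0)$, contrary to its convexity. ■

**Proposition 6.** Let $n\ge2$ and let $A\subset\mathbb R^n$ be any data set.

(a) If some $r^a$ is positive, no DC decomposition of $\bar f_k$ has a consistent partial smoothing.

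(b) If $k\ge2$, no DC decomposition of $f_k$ has a consistent partial smoothing.

**Proof.** By Propositions 4 and 5, it suffices to find a point where (6) holds.

(a) Terms with $r^a=0$ vanish and can be discarded. Among the other points choose $a$ maximizing $a_1+r^a$, and put $y=a+(r^a,0,\dots,0)$. For each remaining point $b$,

$$d_1(y,b)\ge y_1-b_1\ge r^b .$$

If $d_1(y,b)>r^b$, the term of $b$ is constant near $y$. Otherwise $y=b+(r^b,0,\dots,0)$, and at $y+w$ the term equals $r^b+\min\{0,w_1+\sum_{i\ge2}|w_i|\}$. The second case occurs for $b=a$, so (6) holds.

(b) Let $a$ be the lexicographically largest point of $A$. Take $\theta>0$ smaller than all nonzero numbers $|b_i-a_i|$, $b\in A$. Put

$$v_i=\theta2^{-i},\qquad u=(0,\ v_1+v_2,\ v_3,\dots,v_n),\qquad x^1=a+u,\qquad x^2=a-v.$$

Place the other centers so far away that they attract no data point. Since $\sum u_i=\sum v_i$, for $b\in A$ we have

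$$\tfrac12\big(d_1(x^1,b)-d_1(x^2,b)\big)=\sum_{i:\,b_i<a_i}v_i-\sum_{i:\,b_i>a_i}u_i.\tag{7}$$

Let $b\ne a$. If $b_2>a_2$, then $b_1<a_1$ and (7) is at most $-v_2+\sum_{i\ge3}v_i<0$. Otherwise, let $i_0$ be the first index with $b_{i_0}\neq a_{i_0}$. Then (7) is at least $v_{i_0}-\sum_{i>i_0}v_i>0$. In both cases $b$ has a unique nearest center, which differs from $b$ in every coordinate. The term of $b$ is therefore affine near $x$.

At $x+w$, the term of $a$ is an affine function plus

$$\min\Big\{0,\ \sum_{i\ge2}w^1_i+\sum_{i\ge1}w^2_i+|w^1_1|\Big\}.$$

Thus (6) holds. ■

## 5. Stationary Points and Local Minimizers

Consistency is more than a minimization algorithm needs. In this section, $g$ and $h$ are arbitrary convex functions and $f=g-h$.

### 5.1. Stationary Points

We combine Proposition 3 with a pseudo-gradient field, constructed as in [6].

**Proposition 7.** Let $X$ be compact, $\varepsilon>0$, and let $b:X\to\mathbb R$ be continuous with $b<s_f$. There is a strongly convex $C^\infty$ function $G\ge g$ such that $G\le g+\varepsilon$ and $s_{G-h}>b$ on $X$.

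**Proof.** For $x\in X$, let $e_x$ be the normalized shortest vector of $\partial f(x)$, or $0$ if $x$ is stationary. The inequality $\min_{\xi\in\partial f(y)}\langle\xi,e_x\rangle>b(y)$ holds at $y=x$, and hence for nearby $y$. A partition of unity gives a continuous field $e$ with

$$\|e(x)\|\le1,\qquad f'(x,e(x))\ge\min_{\xi\in\partial f(x)}\langle\xi,e(x)\rangle>b(x),\qquad x\in X.\tag{8}$$

Consider the convex sets

$$U(x)=\{p:\ \langle p,e(x)\rangle>h'(x,e(x))+b(x)\}.$$

Their graph is open, since $h'$ is jointly upper semicontinuous. By (8), $U(x)$ contains any $p\in\partial g(x)$ with $\langle p,e(x)\rangle=g'(x,e(x))$. Take $G$ from Proposition 3. For every $q\in\partial h(x)$,

$$\|\nabla G(x)-q\|\ge\langle\nabla G(x)-q,e(x)\rangle>b(x).$$

By (1), this is the required inequality. ■

**Corollary 1.** Let $\varphi$ be convex with a unique minimizer $w$, let $X$ be compact and $\delta>0$. There is a strongly convex $C^\infty$ function $\psi\ge\varphi+h$ such that $\psi\le\varphi+h+\delta$ on $X$ and all stationary points of $\psi-h$ in $X$ lie in $B_\delta(w)$.

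**Proof.** Apply Proposition 7 to $\varphi=(\varphi+h)-h$ with $b(x)=\min\{0,\|x-w\|-\delta\}$. ■

### 5.2. Local Minimizers

Proposition 7 still allows local minimizers of $G-h$ near saddle points and maximizers of $f$. We now remove them. Call a bounded connected component of a nonempty set $\{x:f(x)<c\}$ a *well* of $f$.

The proof first fills shallow pits and then cuts descending channels. Both operations are known from terrain analysis [15], and topological simplification has a related aim [3]. Here, they must be carried out by changing $g$ alone, and the new component must be convex and differentiable. We use a convex envelope, whose differentiability follows by the usual argument with contact points (see [11]).

**Proposition 8.** Let $O$ be a closed set meeting every well of $f$. Let $X$ be a closed ball, $O_X=O\cup(\mathbb R^N\setminus\operatorname{int}X)$, $\varepsilon>0$, and let $b:X\to\mathbb R$ be continuous with $b<s_f$. There is a convex $C^1$ function $G$ such that $|G-g|\le\varepsilon$ and $s_{G-h}>b$ on $X$, and every local minimizer of $G-h$ lies within distance $\varepsilon$ of $O_X$.

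**Proof.** *Step 1: filling.* Choose $\kappa>0$ with $b+2\kappa<s_f$ on $X$. Choose $\eta\in(0,\varepsilon]$ such that $|b(x)-b(y)|\le\kappa/2$ whenever $\|x-y\|\le\eta/\kappa$. Proposition 7 gives a strongly convex smooth function $\tilde G$ such that $\tilde F=\tilde G-h$ satisfies

$$f\le\tilde F\le f+\eta,\qquad s_{\tilde F}>b+2\kappa\qquad\text{on }X.\tag{9}$$

Define

$$\varphi_0(x)=\inf_\gamma\ \max_{y\in\gamma}\tilde F(y),\qquad \psi_0=\varphi_0+h,$$

where $\gamma$ runs over continuous paths from $x$ to $O_X$. We stop each path when it first reaches $O_X$, so that paths starting in $X$ stay in $X$. We have $\varphi_0\ge\tilde F$, with equality on $O_X$, and

$$\varphi_0(x)\le\max\Big\{\varphi_0(y),\ \max_{[x,y]}\tilde F\Big\}\qquad\text{for all }x,y.$$

Hence $\varphi_0$ is locally Lipschitz, and it is locally constant on the open set $\Omega=\{\varphi_0>\tilde F\}\subset X$.

Near a point of $\Omega$, the function $\psi_0$ equals $h$ plus a constant. At any other point, $\tilde G$ touches it from below. Thus $\psi_0$ is continuous and has a local affine support at every point, so it is convex.

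Let $x\in X$ and $c>f(x)$. The component of $\{f<c\}$ containing $x$ is path connected. It is either unbounded or a well, so it meets $O_X$. By (9), $\varphi_0(x)\le c+\eta$. Therefore

$$f\le\tilde F\le\varphi_0\le f+\eta\qquad\text{on }X.\tag{10}$$

Let $Z$ be the compact set of stationary points of $\varphi_0$ in $X$. It contains the closure $\overline\Omega$, so $\psi_0=\tilde G$ near every point outside $Z$. We claim that

$$b<0\quad\text{on }Z.\tag{11}$$

On $Z\setminus\overline\Omega$ this follows from (9). Let $x\in\Omega$, $c=\varphi_0(x)$, and let $W$ be the component of $\{\tilde F<c\}$ containing $x$. By the definition of $\varphi_0$, the set $W$ misses $O_X$. Hence $W\subset X$ and $\varphi_0\ge c$ on $W$, and (10) gives $\tilde F\ge c-\eta$ on $W$.

Let $y$ minimize $\tilde F+\kappa\|\cdot-x\|$ on $\overline W$. Since $\tilde F=c$ on the boundary of $W$, we have $y\in W$. Consequently $\|y-x\|\le\eta/\kappa$ and $s_{\tilde F}(y)\le\kappa$. By (9), $b(y)<-\kappa$, and so $b(x)<-\kappa/2$. Continuity of $b$ proves (11).

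If $Z$ is empty, take $G=\tilde G$. Assume from now on that it is nonempty.

*Step 2: channels.* Let $L>0$ bound the norms of all subgradients of $h$ and $\psi_0$ on $X$. By (11), the compact set $T=\{x\in X:b(x)\ge0\}$ misses $Z$. Since $\tilde G$ is strongly convex, there is $\rho>0$ such that $5L\rho\le\varepsilon$ and

$$5L\rho\le\tilde G(z)-\tilde G(x)-\langle\nabla\tilde G(x),z-x\rangle\qquad\text{for all }x\in T,\ z\in Z.\tag{12}$$

Fix $x\in Z$. For $\sigma>0$, the component of $x$ in $X\cap\{\varphi_0\le\varphi_0(x)+\sigma\}$ contains an almost optimal path, and so meets $O_X$. These components are compact and nested. Their intersection is a connected set which contains $x$, meets $O_X$, and on which $\varphi_0\le\varphi_0(x)$.

In this set, take a finite chain $z^0=z^1=x,\ z^2,\dots$ ending in $O_X$, with steps shorter than $\rho/2$. Stop at the first $r\ge1$ for which $z^r\in O_X$, or $\varphi_0(z^r)<\varphi_0(x)$, or $z^r\notin Z$. In the last case $z^r$ is not a local minimizer of $\varphi_0$, and moving it by less than $\rho/2$ gives the second case. The resulting chain has three properties:

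- its steps are shorter than $\rho$;
- $z^i\in Z$ and $\varphi_0(z^i)=\varphi_0(x)$ for $i<r$;
- $z^r\in O_X$ or $\varphi_0(z^r)<\varphi_0(x)$.

Choose $\beta>0$ with $2r\beta\le L\rho$. If $z^r\notin O_X$, require also $2r\beta<\varphi_0(x)-\varphi_0(z^r)$. For $i=1,\dots,r$, put

$$\varphi^x_i(y)=\varphi_0(x)-2i\beta+\frac\beta\rho\|y-z^i\|+2L\max\{0,\|y-z^i\|-\rho\}.$$

This function is convex, with the unique minimizer $z^i$. We have $\varphi_1^x(x)<\varphi_0(x)$ and $\varphi^x_{i+1}(z^i)<\varphi^x_i(z^i)$ for $1\le i<r$. Also, $\varphi_0(z^r)<\varphi^x_r(z^r)$ unless $z^r\in O_X$. Finally, for $z=z^{i-1}$ and all $y$,

$$\varphi_i^x(y)\ge\varphi_0(z)-5L\rho+2L\|y-z\|,\qquad h(y)\ge h(z)-L\|y-z\|.$$

Finitely many of the open sets $\{\varphi_1^x<\varphi_0\}$ cover $Z$. List all functions of the corresponding chains as $\varphi_1,\dots,\varphi_M$, with minimizers $w^1,\dots,w^M$. Put $\varphi_*=\min_{0\le i\le M}\varphi_i$. By the last display, for each $i\ge1$ there is $z\in Z$ such that

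$$\varphi_i(y)+h(y)\ge\psi_0(z)+L\|y-z\|-5L\rho\qquad\text{for all }y.\tag{13}$$

By continuity, there is $\delta\in(0,\varepsilon)$ such that

$$\varphi_*+2\delta<\varphi_0\ \text{ on }Z,\qquad \varphi_*+2\delta<\varphi_i\ \text{ on }B_\delta(w^i)\ \text{ if }w^i\notin O_X.\tag{14}$$

*Step 3: the convex envelope.* For $i\ge1$, let $\psi_i$ be given by Corollary 1 for $\varphi_i$, $X$ and $\delta$. Take $c=(c_0,\dots,c_M)$ with $c_0=0$ and $c_i\in(0,\delta)$ for $i\ge1$. These constants will be fixed in Step 4. Let $G$ be the convex envelope of $\min_i(\psi_i+c_i)$. On $X$ we have $G\le\varphi_*+h+2\delta$, so (14) gives

$$G<\psi_0\ \text{ on }Z,\qquad G<\psi_i+c_i\ \text{ on }X\cap B_\delta(w^i)\ \text{ if }w^i\notin O_X.\tag{15}$$

For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^{M+1}$, define

$$\Psi_\lambda(x)=\inf\Big\{\sum_i\lambda_i\psi_i(y^i):\ \sum_i\lambda_iy^i=x\Big\}.$$

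These functions do not depend on $c$. All $\psi_i$ are convex and grow at least quadratically. Therefore

$$G(x)=\min_{\lambda\in\Delta}\{\Psi_\lambda(x)+\langle\lambda,c\rangle\},\tag{16}$$

and the minimum is attained by some $\lambda$ and points $y^i$ [13, Theorem 5.6 and Corollary 9.8.3].

Let $I=\{i:\lambda_i>0\}$, and let $\ell$ be an affine support of $G$ at $x$. Averaging the inequalities $\ell(y^i)\le G(y^i)\le\psi_i(y^i)+c_i$ gives

$$\ell(y^i)=G(y^i)=\psi_i(y^i)+c_i\quad(i\in I),\qquad G=\ell\ \text{ on }\operatorname{conv}\{y^i:i\in I\}.\tag{17}$$

If $0\in I$, then $y^0\notin Z$ by (15). Hence each $\psi_i$, $i\in I$, is differentiable at $y^i$, and $\nabla\ell=\nabla\psi_i(y^i)$. The support $\ell$ is thus unique. So the convex function $G$ is differentiable everywhere, and therefore $C^1$.

Now let $x\in X$, and let $\ell$ be an affine support of $\psi_0$ at $x$. Its gradient has norm at most $L$. By (13), for each $i\ge1$ there is $z\in Z$ with

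$$\psi_i-\ell\ge\psi_0(z)-\ell(z)-5L\rho\qquad\text{on }\mathbb R^N.\tag{18}$$

It follows that $G\ge\ell-5L\rho$. Hence $\psi_0(x)-\varepsilon\le G(x)\le\psi_0(x)$, and (10) gives $|G-g|\le\varepsilon$ on $X$.

If $x\in T$, then $\ell$ is the tangent of $\tilde G$ at $x$. By (12) and $\psi_0\ge\tilde G$, the right side of (18) is nonnegative. Thus $\ell\le G\le\psi_0$, and $\nabla G(x)=\nabla\tilde G(x)$. By (1) and (9), $s_{G-h}(x)>b(x)$. On $X\setminus T$ this inequality holds because $b<0$.

*Step 4: choice of the constants.* Let $E_\lambda$ be the set of values of $\Psi_\lambda-h$ at its local minimizers. It is countable, because each such value is the minimum over a ball with rational center and radius. Choose $c$ so that

$$\langle\lambda'-\lambda'',c\rangle\notin E_{\lambda''}-E_{\lambda'}\qquad\text{for all distinct rational }\lambda',\lambda''\in\Delta.\tag{19}$$

This excludes only countably many hyperplanes from $(0,\delta)^M$, since $\lambda'-\lambda''$ has a nonzero entry with index at least $1$.

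Let $x$ be a local minimizer of $G-h$, with value $v$, and take $\lambda$, $y^i$ and $I$ as in (17). Suppose that $|I|\ge2$. For $\lambda'\in\Delta$ with support $I$, put $x'=\sum_i\lambda_i'y^i$. By (16) and (17),

$$G(x')=\Psi_{\lambda'}(x')+\langle\lambda',c\rangle,\qquad G\le\Psi_{\lambda'}+\langle\lambda',c\rangle\ \text{ on }\mathbb R^N.\tag{20}$$

By (17), $(G-h)(x')$ is a concave function of $\lambda'$. It has a local minimum at the relative interior point $\lambda$, so it equals $v$ nearby. For $\lambda'$ close to $\lambda$, the point $x'$ is then also a local minimizer of $G-h$. By (20), it is a local minimizer of $\Psi_{\lambda'}-h$, and $v-\langle\lambda',c\rangle\in E_{\lambda'}$. Two distinct rational choices of $\lambda'$ contradict (19).

Thus $I=\{i\}$ and $G(x)=\psi_i(x)+c_i$, so $x$ is a local minimizer of $\psi_i-h$. If $x\notin X$, then $x\in O_X$. Let $x\in X$. The case $i=0$ would give $x\in Z$, contrary to (15). Hence $i\ge1$, and $x\in B_\delta(w^i)$ by Corollary 1. By (15), $w^i\in O_X$. Since $\delta<\varepsilon$, the proof is complete. ■

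We can now state the main result. In it, $j$ may run through any infinite set of indices.

**Proposition 9.** Let $g,h:\mathbb R^N\to\mathbb R$ be convex, $f=g-h$, and let $O$ be closed. If $O$ meets every well of $f$, there is a partial smoothing $F_j=G_j-h$ with convex $G_j\in C^1$ such that:

(a) if $x^j\to x$, then $\liminf_j s_{F_j}(x^j)\ge s_f(x)$; in particular, $x$ is stationary for $f$ whenever $s_{F_j}(x^j)\to0$;

(b) if $x^j\to x$ and each $x^j$ is a local minimizer of $F_j$, then $x\in O$.

Conversely, if some partial smoothing satisfies (b), then $O$ meets every well of $f$.

**Proof.** The continuous functions

$$b_j(x)=\inf_y\{s_f(y)+j\|y-x\|\}-1/j$$

are smaller than $s_f$ and increase to it pointwise, because $s_f$ is nonnegative and lower semicontinuous. Let $G_j$ be given by Proposition 8 for $X=\{x:\|x\|\le j\}$, $b=b_j$ and $\varepsilon=1/j$.

Let $x^j\to x$. For fixed $l$ and large $j$, we have $s_{F_j}(x^j)>b_l(x^j)$. Letting $j\to\infty$ and then $l\to\infty$ proves (a). If the $x^j$ are local minimizers, they lie within $1/j$ of $O$ for large $j$. This proves (b).

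Conversely, let $W$ be a bounded component of $\{f<c\}$. Since $f=c$ on its boundary, for large $j$ the minimum of $F_j$ on $\overline W$ is attained in $W$. Any limit point of these local minimizers minimizes $f$ on $\overline W$, and so lies in $W$. By (b), it also lies in $O$. ■

Every well contains a local minimizer of $f$, so the closure of the set of local minimizers is always an admissible $O$. If only (a) is required, Proposition 7 can replace Proposition 8, and then $G_j\in C^\infty$.

The functions $G_j$ necessarily depend on $h$. Indeed, let $g$ be nondifferentiable at $x$, and let $G_j\to g$ be any convex $C^1$ approximations. Take a limit point $p$ of $\{\nabla G_j(x)\}$ and $q\in\partial g(x)\setminus\{p\}$. For $h=g+\langle p-q,\cdot\rangle$, the function $f$ is linear and nonzero, while $\liminf_j s_{F_j}(x)=0$. So (a) fails.

### 5.3. Local Minimizers of the Cluster Functions

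**Corollary 2.** Let $g$ and $h$ be convex and piecewise affine, as they are for $f_k$ and $\bar f_k$. There are a finite set $O$ of local minimizers of $f=g-h$ and a partial smoothing with convex $G_j\in C^1$ such that:

(a) every limit point of stationary points of the $F_j$ is stationary for $f$;

(b) every limit point of inf-stationary points of the $F_j$ lies in $O$, and is therefore inf-stationary for $f$.

For $f=f_k$, the points of $O$ have no empty clusters.

**Proof.** Partition the space into finitely many relatively open convex cells on which $f$ is affine. Let $W$ be a well, let $x$ minimize $f$ on $W$, and let $K$ be the component of $x$ in $\{f\le f(x)\}$. Then $K\subset W$, so $K$ is bounded and consists of local minimizers.

If a cell meets $K$, then $f$ has a local minimum on this cell and is constant on it. The cell therefore lies in $K$. Thus $K$ is a union of cells, and only finitely many sets $K$ arise. Form $O$ by choosing one point from each, and apply Proposition 9.

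At an inf-stationary point $x$ of $F_j$, we have $\partial h(x)=\{\nabla G_j(x)\}$. So $h$ is affine near $x$, and $F_j$ is convex near $x$ with $\nabla F_j(x)=0$. Hence $x$ is a local minimizer of $F_j$, and (b) follows.

Finally, suppose that $k\ge2$ and that, at a point $x\in O$, some center is not the unique nearest center of any data point. This center can be moved anywhere without raising $f_k$ above $f_k(x)$. The corresponding set $K$ would be unbounded, a contradiction. ■

## 6. Conclusion

We determined what can be retained when only the first of two finite convex DC components is smoothed. Consistency of subgradients is attainable exactly under the translation condition (5). The $L_1$ cluster functions with $n,k\ge2$ violate it in every decomposition. Correct limits of stationary points are always attainable. Limits of local minimizers can be controlled at the same time, the only restriction being that each well retains one of them.

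The results have some limitations. The smoothings use global information about $f$, and no complexity bound is given for constructing them. They must depend on $h$, and for clustering they cannot in general be separable. The approximations in Proposition 9 are only shown to be $C^1$. When $h$ is not piecewise affine, we prove only Clarke stationarity for limits of inf-stationary points which are not local minimizers. Whether the cluster functions have an efficiently computable smoothing with the properties of Corollary 2 remains open.

## References

[1] Azagra, D., and Mudarra, C. (2017), Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proceedings of the London Mathematical Society*, 114, 133–158.

[2] Bagirov, A.M., and Taheri, S. (2017), A DC optimization algorithm for clustering problems with $L_1$-norm, *Iranian Journal of Operations Research*, 8(2), 2–24.

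[3] Bauer, U., Lange, C., and Wardetzky, M. (2012), Optimal topological simplification of discrete functions on surfaces, *Discrete and Computational Geometry*, 47, 347–377.

[4] Ben-El-Mechaiekh, H., and Kryszewski, W. (1997), Equilibria of set-valued maps on nonconvex domains, *Transactions of the American Mathematical Society*, 349, 4159–4179.

[5] Burke, J.V., Hoheisel, T., and Kanzow, C. (2013), Gradient consistency for integral-convolution smoothing functions, *Set-Valued and Variational Analysis*, 21, 359–376.

[6] Chang, K.-C. (1981), Variational methods for non-differentiable functionals and their applications to partial differential equations, *Journal of Mathematical Analysis and Applications*, 80, 102–129.

[7] Chen, X. (2012), Smoothing methods for nonsmooth, nonconvex minimization, *Mathematical Programming*, 134, 71–99.

[8] Clarke, F.H. (1983), Optimization and Nonsmooth Analysis, Wiley.

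[9] Feng, Z., and Yuan, Y. (2026), A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

[10] Geremew, W., Long, V.S.T., Nam, N.M., and Solano-Herrera, A. (2026), Solving regularized multifacility location problems with unknown number of centers via difference-of-convex optimization, arXiv:2601.16576.

[11] Kirchheim, B., and Kristensen, J. (2001), Differentiability of convex envelopes, *Comptes Rendus de l'Académie des Sciences, Série I*, 333, 725–728.

[12] Pang, J.-S., Razaviyayn, M., and Alvarado, A. (2017), Computing B-stationary points of nonsmooth DC programs, *Mathematics of Operations Research*, 42(1), 95–118.

[13] Rockafellar, R.T. (1970), Convex Analysis, Princeton University Press.

[14] Rockafellar, R.T., and Wets, R.J.-B. (1998), Variational Analysis, Springer.

[15] Soille, P. (2004), Optimal removal of spurious pits in grid digital elevation models, *Water Resources Research*, 40, W12509.

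[16] Sullivan, D. (1976), Cycles for the dynamical study of foliated manifolds and complex manifolds, *Inventiones Mathematicae*, 36, 225–255.

[17] Sun, K., and Sun, X.A. (2021), Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing, arXiv:2104.01470.

[18] Tian, L., and So, A.M.-C. (2025), Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.
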